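# SECOND-ORDER DISTRIBUTION OF THE DELAY TIME IN PAGE'S SEQUENTIAL PROCEDURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an Edgeworth-type expansion for the stopping time of Page's CUSUM procedure when the in-control parameters are estimated from a training sample. For i.i.d. errors, one formula covers fixed and local changes, the three regimes in the limit theorem of Fremdt (2014), and the transitions between them. It yields a local limit theorem and, for fixed changes, the exact rate of convergence in Fremdt's theorem. Ordinary and two-sided CUSUM procedures are included. For dependent errors an expansion holds up to the error of a Gaussian coupling.

## 1. Introduction

The quality of a monitoring scheme depends on how long it takes to react to a change. We work in the framework of Chu et al. (1996), where a stable training sample of size $m$ is available and the probability of a false alarm is controlled as $m\to\infty$. Horváth et al. (2004) studied the ordinary CUSUM detector in this framework, and Fremdt (2015) the detector of Page (1954).

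Aue and Horváth (2004) proved that the ordinary CUSUM stopping time is asymptotically normal after an early change. Fremdt (2014) treated both detectors for change times of order $m^\beta$, $\beta<1$, and found three different limits for Page's rule. Aue et al. (2015) carried this over to ARMA models. Kirch and Stoehr (2022) obtained normal limits for ordinary CUSUMs of U-statistics, also for $\beta\ge1$. Boniece et al. (2025) considered ordinary and Page-type detectors based on degenerate U-statistics. These are theorems on weak convergence. To our knowledge no error bound is available for the distribution of Page's stopping time in this framework, although the simulations of Fremdt (2014) show that convergence can be very slow.

We determine the second-order term of this distribution. The closest results of this type concern random walks with known parameters and no change-point. Woodroofe and Keener (1987) expanded the distribution of first passage times over curved boundaries, and our result for the ordinary CUSUM is a counterpart of theirs. Nagaev (1970b) expanded the distribution of the maximum of a random walk; see also Siegmund (1979) and Keener (2013). Page's stopping time involves both a first passage and a maximum, on time scales whose ratio may tend to zero or infinity. In addition the drift may vanish, and the training sample perturbs both drift and boundary.

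The full expansion is proved for i.i.d. errors and change times up to $m$ divided by a power of $\log m$. Change times of order $m$ or larger are not treated.

Section 2 states the expansions. Section 3 gives the exact rate in Fremdt's theorem and evaluates it for his simulation design. The proofs are in the appendix.

## 2. Asymptotic expansions for the stopping times

Consider the location model
$$X_i=\mu_0+\varepsilon_i+\Delta I_{\{i\ge m+k^*\}},\qquad i\ge1,$$
where $\Delta>0$ and $k^*\ge1$ may depend on $m$. Put $n=k^*-1$. The (long-run) standard deviation $\sigma$ of the errors is normalized to 1; the general case follows on dividing the data by $\sigma$. The ordinary and Page detectors are
$$Q(k)=\sum_{i=m+1}^{m+k}X_i-\frac km\sum_{i=1}^mX_i,\qquad R(k)=Q(k)-\min_{0\le i\le k}Q(i).$$
For fixed $c>0$ and $\gamma\in[0,1/2)$ let $G(t)=c\,m^{-1/2}(m+t)^{1-\gamma}t^\gamma$, and define
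$$\tau^P=\min\{k\ge1:R(k)\ge\hat\sigma_mG(k)\},\qquad \tau^Q=\min\{k\ge1:Q(k)\ge\hat\sigma_mG(k)\}.$$
We use the following assumptions.

- **(A1)** The $\varepsilon_i$ are i.i.d. with a fixed law, mean 0, variance 1 and $E|\varepsilon_1|^{\nu_0}<\infty$, where $\nu_0=\max\{4,1/(1-2\gamma)\}$.
- **(A2)** $\hat\sigma_m$ is a function of $X_1,\dots,X_m$ with $E(\hat\sigma_m-1)^2=O(1/m)$ and $E\hat\sigma_m=1+o(m^{-1/2})$.
- **(A3)** $k^*(\log m)^{1/(1-2\gamma)}=o(m)$.
- **(A4)** $\sqrt m\,\Delta\to\infty$ and $\Delta=O(1)$.

Under (A1) the square root of the unbiased sample variance satisfies (A2), because $|\hat\sigma_m-1|\le|\hat\sigma_m^2-1|$ and $E\hat\sigma_m-1=-\frac12E(\hat\sigma_m-1)^2$. Assumption (A3) includes $k^*=\lfloor\theta m^\beta\rfloor$ for every $\beta<1$.

Let $a$ be the unique zero in $(n,\infty)$ of
$$y(t)=G(t)-\Delta(t-n),$$
and put
$$\delta=\Delta-G'(a),\qquad b=\frac{\sqrt a}{\delta},\qquad d=\frac na,\qquad \lambda=\frac{G(a)}{\sqrt a},\qquad r=\frac1{\Delta\sqrt a}.$$
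We will see that $r\to0$; it is the scale of the second-order term. Centering with the exact boundary was recommended for $\gamma=0$ by Kirch and Stoehr (2022).

Let $W$ be a Wiener process and $Z$ an independent standard normal variable, with density $\varphi$ and distribution function $\Phi$. For $N>n$ set
$$H^P_N(\mu,y)=P\Big(\max_{N-n\le t\le N}\big(W(t)+\mu t\big)\ge y\Big),\qquad H^Q_N(\mu,y)=P\big(W(N)+\mu N\ge y\big).$$
The leading terms are
$$F^P(N)=E\,H^P_N\big(Z/\sqrt m,\,y(N)\big),\qquad F^Q(N)=E\,H^Q_N\big(Z/\sqrt m,\,y(N)\big)=\Phi\Big(\frac{-y(N)}{\sqrt{N+N^2/m}}\Big).$$

For the corrections, let $S_j=\varepsilon_1+\dots+\varepsilon_j$, $M_j=\max_{0\le i\le j}S_i$ and $\kappa=E\varepsilon_1^3$. Let $L(u)=\sup_{j\ge0}(-S'_j-uj)$, where $S'$ is an independent copy of $S$, and
$$h=E\max\{M_n,L(\Delta)\}-\sqrt{2n/\pi}+EL(\delta).$$
With $x=y/\sqrt N$ and $w=x\sqrt{n/(N-n)}$ define
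$$\Gamma^P_N(y)=\frac{2\varphi(x)}{\sqrt a}\Big\{\Big[h+\frac\kappa6(x^2-1)\Big]\Phi(w)-\frac\kappa6\,w\varphi(w)\Big\},$$
$$\Gamma^Q_N(y)=\frac{\varphi(x)}{\sqrt a}\Big[EL(\delta)+\frac\kappa6(x^2-1)\Big].$$
Both are $O(r)$ by Lemmas A.2 and A.3.

**Theorem 2.1.** *Let (A1)–(A4) hold, and suppose that $\varepsilon_1$ is nonlattice or that $\Delta\to0$. Then $P(\tau^Q\le n)\le P(\tau^P\le n)=o(r)$ and*

*(a)* $\displaystyle\sup_{N>n}\big|P(\tau^P\le N)-F^P(N)-\Gamma^P_N(y(N))\big|=o(r)$,

*(b)* $\displaystyle\sup_{N>n}\big|P(\tau^Q\le N)-F^Q(N)-\Gamma^Q_N(y(N))\big|=o(r)$,

*where $N$ runs through the integers. Under (A1)–(A4) alone both suprema are $O(r)$.*

**Theorem 2.2.** *Theorem 2.1 also holds for the two-sided detectors $\max_{0\le i\le k}|Q(k)-Q(i)|$ and $|Q(k)|$. For $\Delta<0$ it applies to them with $(-\Delta,-\varepsilon_i)$ in place of $(\Delta,\varepsilon_i)$.*

For dependent errors we replace (A1) and (A2) by a coupling condition on $\xi(k)=Q(k)-\Delta(k-n)^+$.

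- **(A5)** There are Wiener processes $W_m$, standard normal $Z_m$ independent of $W_m$, and $\pi_m\to0$ such that, with probability at least $1-\pi_m$, for all $1\le k\le2a$,
$$G(a)|\hat\sigma_m-1|+\big|\xi(k)-W_m(k)-kZ_m/\sqrt m\big|\le\pi_m\sqrt a\quad\text{and}\quad|\xi(k)|\le G(k)/20.$$

**Theorem 2.3.** *Under (A3)–(A5) the expansions of Theorems 2.1 and 2.2 hold with remainder $o(r)+O(\pi_m)$, where $\Gamma^P_N$ and $\Gamma^Q_N$ are computed for i.i.d. standard normal errors.*

For $v\in[0,1]$ let $\Psi_v(z)=P(\max_{1-v\le t\le1}W(t)\ge-z)$. For $v<1$ this is a skew-normal law (Azzalini, 1985), with density
$$\psi_v(z)=2\varphi(z)\Phi\big(-z\sqrt{v/(1-v)}\big).$$

**Corollary 2.4.** *(a) Under (A1)–(A4),*
$$\sup_z\Big|P\Big(\frac{\tau^P-a}b\le z\Big)-\Psi_d(z)\Big|=O\Big(r+\frac am\Big).$$
*Under (A3)–(A5) the bound is $O(r+a/m+\pi_m)$.*

*(b) If (A1)–(A4) hold, $\varepsilon_1$ is nonlattice and $\liminf\Delta>0$, then*
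$$\sup_{N\in\mathbb N}\Big|b\,P(\tau^P=N)-\psi_d\Big(\frac{N-a}b\Big)\Big|\to0.$$
*Both parts hold for $\tau^Q$ with $\Phi,\varphi$ in place of $\Psi_d,\psi_d$.*

**Remark 2.1.**

a) Fremdt (2014) assumes $\sum_{i\le m}\varepsilon_i=O_P(\sqrt m)$ and $\sup_kk^{-1/\nu}|\sum_{i=m+1}^{m+k}\varepsilon_i-W_m(k)|=O_P(1)$ for some $\nu>2$. Together with $\lambda(\hat\sigma_m-1)=o_P(1)$ these imply (A5). Corollary 2.4(a) and Lemma A.7 then give his theorem, with limits $\Psi_0$, $\Psi_{d_1}$ and $\Psi_1$ in his cases (I), (II) and (III). Here $d_1=\lim k^*/a$. The interval $(d_1,1)$ printed in his case (II) should be $(1-d_1,1)$, as in his proof.

b) Consistency of $\hat\sigma_m$ alone is not enough. By Proposition A.6, the choice $\hat\sigma_m=1+1/\lambda$ shifts the limit law by one unit.

c) Let $\varepsilon_i=\sum_{j\ge0}c_j\zeta_{i-j}$ with $\sum j|c_j|<\infty$, $\sum c_j=1$ and standardized i.i.d. $\zeta_i$ having an exponential moment. If $P(|\hat\sigma_m-1|>Cm^{-1/2}\log m)=O(m^{-1/2})$, then (A5) holds with $\pi_m=O(a^{-1/2}\log m)+o(r)$. The remainder in Theorem 2.3 is then $o(r)$ whenever $\Delta\log m\to0$.

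## 3. A small study of convergence rates

Let $G_0(t)=cm^{1/2-\gamma}t^\gamma$. The normalizing sequences of Fremdt (2014) are given by
$$\Delta(\tilde a-k^*)=G_0(\tilde a),\qquad \tilde b=\frac{\sqrt{\tilde a}}{\Delta-G_0'(\tilde a)}.$$
Put $\beta_0=(1/2-\gamma)/(1-\gamma)$.

**Theorem 3.1.** *Let (A1) and (A2) hold, let $\Delta>0$ be fixed, and let $k^*=\lfloor\theta m^\beta\rfloor\ge1$ with $0\le\beta<1$. Then $d$ has a limit $d_\infty$, and*
$$\sup_z\Big|P\Big(\frac{\tau^P-\tilde a}{\tilde b}\le z\Big)-\Psi_{d_\infty}(z)\Big|\asymp m^{-e^*},$$
*where*
$$e^*=\begin{cases}(\beta_0-\beta)/2,&\beta<\beta_0,\\ \beta_0/2,&\beta=\beta_0,\\ \min\{(1-\gamma)(\beta-\beta_0)/2,\ (1-\beta)(1/2+\gamma)\},&\beta>\beta_0.\end{cases}$$

The exponent tends to zero as $\beta$ approaches 1, or approaches $\beta_0$ from either side. In contrast, for nonlattice errors the remainder in Theorem 2.1 is $o(m^{-\max\{\beta,\beta_0\}/2})$. The table lists $e^*$, and in brackets $\max\{\beta,\beta_0\}/2$, for the values of $\beta$ and $\gamma$ in Fremdt's simulations.

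| | $\gamma=0$ | $\gamma=0.25$ | $\gamma=0.45$ |
|---|---|---|---|
| $\beta=0$ or $\beta=\beta_0$ | 0.250 (0.250) | 0.167 (0.167) | 0.045 (0.045) |
| $\beta=0.45$ | 0.025 (0.250) | 0.044 (0.225) | 0.099 (0.225) |
| $\beta=0.75$ | 0.125 (0.375) | 0.156 (0.375) | 0.181 (0.375) |

Those simulations use GARCH errors. Still, the slow convergence reported there for $k^*=1$ and $\gamma=0.45$ is in line with the rate $m^{-1/22}$ found here.

## Appendix A. Proofs

Like Kirch and Stoehr (2022), we condition on the training sample. This leaves a random walk with a small extra drift $\mu$. We first expand the law of the detector at the change-point, and then add the observations after the change.

Throughout, $m$ is large and $C$ denotes positive constants. An estimate proved for every admissible sequence of parameters holds uniformly over those parameters, and in proving it we may pass to subsequences. We write $p_t$ for the $N(0,t)$ density, $\bar p_t(z)=t^{-1/2}(1+z^2/t)^{-1}$ and $z^-=\max\{-z,0\}$. Further, $S^\mu_j=S_j+\mu j$ and $W^\mu(t)=W(t)+\mu t$, with running maxima $M^\mu_j$ and $\overline W{}^\mu_t$.

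The following known results hold under (A1).

**(K1)** (Nagaev, 1970a; Sakhanenko, 1974; applied to a linear boundary.) If $|\mu|\sqrt j\le1$, then
$$\sup_z|P(M_j^\mu\le z)-P(\overline W{}_j^\mu\le z)|\le Cj^{-1/2}.$$
With $v=\mu\sqrt j$, the density of $\overline W{}^\mu_j/\sqrt j$ at $z>0$ is $2\varphi(z-v)-2ve^{2vz}\Phi(-z-v)$. It is bounded and tends uniformly to $2\varphi$ as $v\to0$. Hence
$$P(z\le M^\mu_j\le z+u)\le C(1+u)/\sqrt{j+1}.\tag{A.1}$$

**(K2)** (The nonuniform Berry–Esseen bound and Esseen's expansion; see Petrov, 1995, Chapter 5.) The function
$$\vartheta_j(z)=P(S_j\ge z)-P(W(j)\ge z)-\frac\kappa6jp_j''(z)$$
is bounded in modulus by $Cj^{-1/2}(1+|z|/\sqrt j)^{-3}$, and is uniformly $o(j^{-1/2})$ in the nonlattice case. Thus $|\vartheta_j|\le\omega_j\bar p_j$, where $\omega_j$ is bounded, and $\omega_j\to0$ in the nonlattice case.

**(K3)** (Fuk and Nagaev, 1971, in maximal form.) For $q\in\{4,\nu_0\}$ and $z>0$,
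$$P\Big(\max_{k\le j}|S_k|\ge z\Big)\le Cjz^{-q}+Ce^{-z^2/(Cj)}.$$

**(K4)** (Spitzer, 1956.) For $|z|<1$,
$$\sum_{k\ge0}z^kEe^{itM^\mu_k}=\exp\sum_{k\ge1}\frac{z^k}kEe^{it(S^\mu_k)^+}.$$

**Lemma A.1.** *Let $\eta=(\lambda^{-2}\log(1/r))^{1/4}$. Under (A3) and (A4):*

*a) $m^{\beta_0}/C\le a=o(m)$, $\lambda\sim c(m/a)^{1/2-\gamma}$, $\lambda r=1-d$, $r\to0$ and $\eta\to0$.*

*b) $G'(t)\le G(t)/(2t)$ and $G(t)\ge\lambda\sqrt{t/2}$ on $(0,2a]$, and $\Delta/2\le\delta\le\Delta$. For $n\le t\le a$,*
$$\Delta(t-n)\le G(t)\sqrt{(t-n)/(a-n)}.$$

*c) If $N>n$ and $|N-a|\ge\eta(a-n)$, then $y(N)$ has the sign of $a-N$ and $|y(N)|\ge\frac14\eta\lambda\sqrt{N+N^2/m}$.*

**Proof.** a) The function $G(t)/t$ decreases strictly from $\infty$ to $c/\sqrt m$, while $\Delta(1-n/t)$ is nondecreasing with limit $\Delta$. So $a$ is well defined. For fixed $\epsilon>0$ the second function exceeds the first at $t=\epsilon m$, so $a=o(m)$. The lower bound on $a$ follows from $G(a)\le\Delta a$.

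The two formulas involving $\lambda$ are immediate and give $r\le1/\lambda\to0$. If $a\ge2n$, then $\lambda\ge1/(2r)$. Otherwise $\lambda^2/\log m\to\infty$ by (A3), while $1/r\le C\sqrt m$. In both cases $\eta\to0$.

b) On $(0,2a]$ we have $tG'(t)/G(t)=\gamma+(1-\gamma)t/(m+t)<1/2$. So $G(t)/\sqrt t$ decreases there, and $G'(a)\le\Delta/2$. For $n\le t\le a$ put $v=(t-n)/(a-n)\le t/a$. Then $\Delta(t-n)=vG(a)$ and $G(t)\ge\sqrt v\,G(a)$.

c) For $N<a$, part b) gives $y(N)\ge(1-\sqrt{1-\eta})G(N)\ge\eta\lambda\sqrt N/2$. For $N>a$, concavity of $G$ gives $-y(N)\ge\delta(N-a)$. The ratio $(N-a)/\sqrt{N+N^2/m}$ increases in $N$, so it suffices to evaluate it at $a+\eta(a-n)$. $\square$

Since $\eta^2\lambda^2=\eta^{-2}\log(1/r)$, we have $e^{-\eta^2\lambda^2/C}=o(r)$. Let $\mathcal N$ be the set of integers $N$ with $|N-a|\le2\eta(a-n)$, and write $D=N-n$. For $N\in\mathcal N$,
$$N\sim a,\qquad D\sim a-n=\lambda\sqrt a/\Delta,\qquad D/\sqrt N\to\infty,\qquad\Delta^2D\sim\lambda/r.\tag{A.2}$$
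Note also that $a^{-1/2}=\Delta r=O(r)$. Lemma A.2 to Proposition A.6 assume (A1), (A3) and (A4).

**Lemma A.2.**

*a) For fixed $\epsilon>0$, $P(|S_k|>\epsilon G(k)\text{ for some }k\le2a)=o(r)$.*

*b) For $u,z>0$ and $K\ge1$, $P(|S_j|\ge uj\text{ for some }j\ge K)\le C(Ku^2)^{-2}$ and $P(L(u)>z)\le C(uz)^{-2}$.*

*c) The variables $uL(u)$ are uniformly integrable, and $uE|L(u')-L(u)|\to0$ if $u'/u\to1$.*

**Proof.** a) Apply (K3) with $q=\nu_0$ on the blocks $[t,2t)$, $t=2^i\le2a$. The polynomial terms are at most
$$Ct^{1-\nu_0/2}(t/m)^{\nu_0(1/2-\gamma)}\le C(tm)^{-1/2},$$
so their sum is $O(m^{-1/2})=o(r)$. As $G(t)^2/t\ge\lambda^2(2a/t)^{1-2\gamma}/C$, the exponential terms sum to $O(e^{-\lambda^2/C})=o(r)$.

b) The first bound follows from Doob's inequality and $ES_j^4\le Cj^2$ on dyadic blocks. For the second, apply the first with $K=\lceil z/u\rceil$, and Doob's inequality for $j<K$.

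c) Uniform integrability follows from b). Since $L$ is convex, nonincreasing and nonnegative, $0\le L(u)-L(u')\le2(u'/u-1)L(u/2)$ for $u\le u'$. $\square$

Before the change, Page's detector follows the recursion
$$R_0=0,\qquad R_k=(R_{k-1}+\varepsilon_k+\mu)^+.$$
Put $Y_k=Y_k^\mu=(R_{k-1}+\varepsilon_k+\mu)^-$. Then $R_k=S^\mu_k+Y_1+\dots+Y_k$, and $R_k$ has the law of $M_k^\mu$. Define
$$\alpha_\mu(u)=\frac{E\,W^\mu(u)^-}u,\qquad e_k^\mu=EY_k-\int_{k-1}^k\alpha_\mu(u)\,du,\qquad\rho_k=\sqrt{2k/\pi}-EM_k.$$
Since $\alpha_0(u)=(2\pi u)^{-1/2}$, we have $\rho_k=-\sum_{j\le k}e^0_j$.

**Lemma A.3.** *Let $|\mu|\sqrt k\le1$.*

*a) $E(Y_k)^i\le Ck^{-1/2}$ for $i=1,2,3$.*

*b) $|e_k^\mu|\le C(k^{-3/2}+|\mu|k^{-1/2})$ and $|e^\mu_k-e^0_k|\le2|\mu|$. In particular $\rho=\lim\rho_k$ exists.*

*c) $|\sqrt{2\pi k}\,E(Y_k)^2-2\rho+\kappa/3|\le\epsilon_k+C(|\mu|\sqrt k)^{1/2}$, where $\epsilon_k\to0$ does not depend on $\mu$.*

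**Proof.** a) We have $Y_k\le|\varepsilon_k+\mu|I_{\{R_{k-1}\le|\varepsilon_k+\mu|\}}$. Now use (A.1) and the fourth moment.

b) Multiply (K4) by $1-zEe^{itS_1^\mu}$ and use $e^{itv^+}-e^{itv}=1-e^{-itv^-}$. This gives
$$1+\sum_{k\ge1}z^kE(1-e^{-itY_k})=\exp\sum_{k\ge1}\frac{z^k}kE\big(1-e^{-it(S^\mu_k)^-}\big).$$
Comparing coefficients of $z^k$ and differentiating at $t=0$ yields
$$EY_k=\frac{E(S_k^\mu)^-}k,\qquad E(Y_k)^2=\frac{E((S_k^\mu)^-)^2}k-\sum_{j=1}^{k-1}EY_j\,EY_{k-j}.\tag{A.3}$$
The first formula implies $|e^\mu_k-e^0_k|\le2|\mu|$.

Let $\chi$ be the characteristic function of $\varepsilon_1$. By Taylor expansion of $\log\chi$ there is $t_0>0$ such that, for $|t|\le t_0$,
$$|\chi(t)|\le e^{-t^2/4},\qquad\Big|\chi(t)^k-e^{-kt^2/2}\Big(1+\frac{\kappa k(it)^3}6\Big)\Big|\le Ckt^4e^{-kt^2/4}.\tag{A.4}$$
The function $\Lambda(t)=(1-|t|/t_0)^+$ has a nonnegative Fourier transform, and $|\chi|^{2j}$ is a characteristic function. Hence, for every $u$,
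$$\int\Lambda(t-u)|\chi(t)|^{2j}dt\le\int\Lambda(t)|\chi(t)|^{2j}dt\le Cj^{-1/2}.$$
It follows that $\int_{t_0}^\infty|\chi(t)|^kt^{-2}dt\le Ck^{-1/2}$. Since $S^\mu_k$ and $W^\mu(k)$ have the same mean,
$$E(S^\mu_k)^--E\,W^\mu(k)^-=\frac1\pi\int_0^\infty\operatorname{Re}\big[e^{i\mu kt}(e^{-kt^2/2}-\chi(t)^k)\big]\frac{dt}{t^2}=O(k^{-1/2}+|\mu|\sqrt k).$$
Here we used (A.4) and $|\operatorname{Re}[e^{i\mu kt}(it)^3]|\le|\mu|kt^4$. The bound on $e_k^\mu$ follows, because $\alpha_\mu(u)+u|\alpha_\mu'(u)|\le Cu^{-1/2}$ for $u\le k$.

c) First let $\mu=0$. From $v|v|=\frac4\pi\int_0^\infty(tv-\sin tv)t^{-3}dt$ and (A.4),
$$ES_k|S_k|=-\frac4\pi\int_0^\infty\frac{\operatorname{Im}\chi(t)^k}{t^3}dt=\frac{2\kappa}3\sqrt{\frac k{2\pi}}+O(1).$$
Thus $E(S_k^-)^2/k=\frac12-\frac\kappa3(2\pi k)^{-1/2}+O(1/k)$.

Define $v_j$ by $\sum_{j\ge1}v_jz^j=z(2-2z)^{-1/2}$. Then $v_j=(2\pi j)^{-1/2}+O(j^{-3/2})$ and $\sum_{j\le k}v_j=\sqrt{2k/\pi}+o(1)$. Moreover $\sum_{j=1}^{k-1}v_jv_{k-j}=\frac12$ for $k\ge2$. By b), the numbers $EY_j-v_j$ are $O(j^{-3/2})$ and have sum $-\rho$. Therefore
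$$\sum_{j=1}^{k-1}EY_j\,EY_{k-j}=\tfrac12-2\rho(2\pi k)^{-1/2}+o(k^{-1/2}),$$
and (A.3) gives the claim for $\mu=0$.

The variable $Y_k^\mu$ is monotone in $\mu$, so $E|Y_k^\mu-Y_k^0|\le|\mu|$ by (A.3). By the Cauchy–Schwarz inequality and a),
$$E\big|(Y_k^\mu)^2-(Y_k^0)^2\big|\le|\mu|^{1/2}\big(E(Y_k^\mu+Y_k^0)^3\big)^{1/2}\le C|\mu|^{1/2}k^{-1/4}.\qquad\square$$

In Lemmas A.4 and A.5 and Proposition A.6, $N\in\mathcal N$ and $\mu=\mu_m$ is deterministic with $\mu\sqrt a\to0$. Put
$$f(y)=Ep_D(y-\sqrt n|Z|)=2p_N(y)\Phi(w).$$

The next lemma expands the law of $R_n$ after Gaussian smoothing. It starts from a real-variable form of the decomposition of the maximum used by Nagaev (1970b).

**Lemma A.4.** *Let $T\sim N(\mu D,D)$ be independent of the errors. Uniformly in $y$,*
$$P(R_n+T\ge y)=H^P_N(\mu,y)-\rho_nf(y)+\frac\kappa6E\big[(Z^2-1)p_D(y-\sqrt n|Z|)\big]+o(N^{-1/2}).$$

**Proof.** We may assume $n\ge1$. The variables $R_k+S^\mu_n-S^\mu_k+T$ have increments $Y_k$, and $R_k=0$ when $Y_k>0$. Let $q_k$ be the density of $S^\mu_n-S^\mu_k+T$, a variable independent of $Y_k$. Telescoping gives
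$$P(R_n+T\ge y)=P(S_n^\mu+T\ge y)+\sum_{k=1}^nE\int_y^{y+Y_k}q_k(z)\,dz.\tag{A.5}$$
The Brownian counterpart is
$$H_N^P(\mu,y)=P(\overline W{}^\mu_n+T\ge y)=H^Q_N(\mu,y)+\int_0^n\alpha_\mu(u)\,p_{N-u}\big(y-\mu(N-u)\big)\,du.\tag{A.6}$$
To obtain it, put $\ell(u)=-\min_{t\le u}W^\mu(t)$ and apply Itô's formula to the function $(u,z)\mapsto P(z+W^\mu(N-u)\ge y)$ and the process $W^\mu+\ell$. The measure $d\ell$ is carried by the zeros of this process. Also $E\ell(u)=\int_0^u\alpha_\mu$, by the first formula of (A.3) on refining grids.

Write $t=N-k$. Fourier inversion and (A.4) give, uniformly in $y$ and $k$,
$$q_k(y)=p_t(y-\mu t)-\frac{\kappa(n-k)}6p_t'''(y-\mu t)+O(t^{-3/2}),$$
$$q_k'(y)=p_t'(y-\mu t)+O(t^{-3/2}),\qquad q_k''(y)=O(t^{-3/2}),$$
$$P(S^\mu_n+T\ge y)=H_N^Q(\mu,y)+\frac{\kappa n}6p_N''(y-\mu N)+O(1/N).$$
Frequencies above $t_0$ contribute $O(N^{-2})$, because $T$ has variance $D\ge\sqrt N$.

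Expand the integrals in (A.5) to second order in $Y_k$. By Lemma A.3 a), the remainders sum to
$$O\Big(\sum_{k\le n}k^{-1/2}(N-k)^{-3/2}\Big)=O\big((ND)^{-1/2}\big).\tag{A.7}$$
Deleting $\mu$ from the arguments of $p',p'',p'''$ costs $O(|\mu|)$, since $\sum_kk^{-1/2}(N-k)^{-1/2}\le C$. Hence, up to $o(N^{-1/2})$, (A.5) equals $H^Q_N(\mu,y)+\frac{\kappa n}6p_N''(y)+\Sigma_1+\Sigma_2$, where
$$\Sigma_1=\sum_{k\le n}EY_k\,p_t(y-\mu t),\qquad\Sigma_2=\sum_{k\le n}\Big[\frac{E(Y_k)^2}2p_t'(y)-\frac\kappa6EY_k\,(n-k)p_t'''(y)\Big].$$

In $\Sigma_1$ write $EY_k=\int_{k-1}^k\alpha_\mu+e_k^\mu$. The first part gives the integral in (A.6) with error (A.7), because $|\partial_t[p_t(y-\mu t)]|\le Ct^{-3/2}$. In the second part, each fixed $k$ contributes $e_k^0p_N(y)+o(N^{-1/2})$. By Lemma A.3 b), the terms with $k>k_0$ contribute $O((k_0N)^{-1/2}+N^{-1}+|\mu|)$. So the second part is $-\rho_np_N(y)+o(N^{-1/2})$.

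For $\Sigma_2$ note that
$$g_t:=|p_t'(y)|+t|p_t'''(y)|\le C|y|t^{-3/2}e^{-y^2/(4t)}.$$
This bound is unimodal in $t$, is at most $C/t$, and has an integral over $t$ bounded uniformly in $y$. Splitting at $k=N/2$ gives $\sum_kk^{-1/2}g_{N-k}\le CN^{-1/2}$, and each fixed $k$ contributes $O(1/N)$. By Lemma A.3 we may therefore replace $EY_k$ by $\alpha_0(k)$ and $E(Y_k)^2$ by $(2\rho-\kappa/3)\alpha_0(k)$, at cost $o(N^{-1/2})$. Passing to integrals costs $O(\sum_k[k^{-3/2}t^{-1}+k^{-1/2}t^{-2}])=o(N^{-1/2})$. Thus
$$\Sigma_2=\Big(\rho-\frac\kappa6\Big)I_1-\frac\kappa6I_3+o(N^{-1/2}),$$
where
$$I_1=\int_0^n\alpha_0(u)p_{N-u}'(y)\,du,\qquad I_3=\int_0^n\alpha_0(u)(n-u)p'''_{N-u}(y)\,du.$$

Differentiating (A.6) in $y$ at $\mu=0$ gives $f=p_N-I_1$. So $|I_1|\le C\min\{N^{-1/2},\sqrt n/D\}$, and $(\rho-\rho_n)I_1=o(N^{-1/2})$ whether $n$ is bounded or tends to infinity. The terms containing $\rho$ or $\rho_n$ therefore add up to $-\rho_nf(y)+o(N^{-1/2})$.

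Finally, regard $n$ as a real variable with $D$ fixed. The substitution $u=nv$ and the heat equation give $2n\,\partial_nI_1=I_1+I_3$. The coefficient of $\kappa/6$ is therefore
$$np_N''(y)-I_1-I_3=2n\,\partial_nf(y)=E\big[(Z^2-1)p_D(y-\sqrt n|Z|)\big].$$
The last step uses $2n\,\partial_np_n(z)=(z^2/n-1)p_n(z)$. $\square$

**Lemma A.5.** *Let $R$ be $R_n$ or $\overline W{}^\mu_n$. Let $\phi\in C^1$ satisfy $|\phi(z)|+|\phi'(z)|\le C(1+z^2)^{-1}$, and put $\phi_D(z)=D^{-1/2}\phi(z/\sqrt D)$. Uniformly in $z$ and $u$:*

*a) $E\bar p_D(z-R)\le CN^{-1/2}$;*

*b) $E|\phi_D(z+u-R)-\phi_D(z-R)|\le CN^{-1/2}\min\{1,|u|/\sqrt D\}$;*

*c) $E\phi_D(z-R)=E\phi_D(z-\sqrt n|Z|)+o(N^{-1/2})$.*

**Proof.** Part a) is trivial if $n\le D$. Otherwise, by (K1), $R$ gives mass at most $C\sqrt{D/n}$ to each interval of length $\sqrt D$, and we sum over such intervals. Part b) follows from a).

If $n/N\to0$, then c) holds because $R/\sqrt D\to0$ in probability. If $n\asymp N$, then (K1) and integration by parts allow us to replace $R_n$ by $\overline W{}^\mu_n$ at cost $O((nD)^{-1/2})$. The density of $\overline W{}^\mu_n$ differs from that of $\sqrt n|Z|$ by $o(n^{-1/2})$ uniformly. $\square$

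Let $\tau^P(\mu,s)$ and $\tau^Q(\mu,s)$ be the stopping times for $Q(k)=S_k^\mu+\Delta(k-n)^+$ and $\hat\sigma_m=s$. Put $\omega=\sup_{j\ge(a-n)/2}\omega_j$, and write $\mathcal R$ for any term of order $o(r)+O(\omega\Delta r)$. Such a term is always $O(r)$. It is $o(r)$ in the nonlattice case or if $\Delta\to0$.

**Proposition A.6.** *Let $s=s_m\to1$ and $y=sG(N)-\Delta D$. For $\bullet=P,Q$,*
$$P(\tau^\bullet(\mu,s)\le N)=H^\bullet_N(\mu,y)+\Gamma^\bullet_N(y)+\mathcal R.$$

**Proof.** *Step 1: localization.* As is usual in nonlinear renewal theory, we look backwards from time $N$. Put
$$S'_j=S_{n+j}-S_n,\qquad S_j''=S_N-S_{N-j},\qquad K=\lceil\sqrt a/\Delta\rceil.$$
Then $K\Delta^2\ge1/r$ and $K=o(D)$. By Lemmas A.1 b) and A.2, outside an event of probability $o(r)$,
$$|S_k^\mu|\le G(k)/20\quad(k\le2a),\qquad |S_j'|,|S''_j|\le\Delta j/4\quad(K\le j\le D).\tag{A.8}$$
Assume (A.8). For $k\le N-D/4$, Lemma A.1 b) gives
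$$Q(k)\le R(k)\le\big(\tfrac1{10}+\sqrt{3/4}+o(1)\big)G(k)<sG(k).\tag{A.9}$$

For $1\le j\le D/4$ let $\delta_j=\Delta+\mu-s(G(N)-G(N-j))/j$, and put $\delta_0=\delta$. On $[3N/4,N]$ we have $G'\le2G(N)/(3N)\le(\frac23+o(1))\Delta$. Since $\mu=o(\Delta)$, it follows that $\delta_j\ge\Delta/4$. Also $\delta_j\sim\delta$ uniformly in $j\le K$. Define
$$L_1=\max_{0\le j\le K}\big(-S_j'-(\Delta+\mu)j\big),\qquad L_2=\max_{0\le j\le K}(-S_j''-\delta_jj).$$
By (A.8), neither maximum changes if its range is extended, to $j\le D$ and $j\le D/4$ respectively. For $j\le D/4$ we thus have
$$R(N-j)-sG(N-j)=\max\{R_n,L_1\}+S_D'+\mu D-y-S''_j-\delta_jj.$$
Put $J=(L_1-R_n)^++L_2$. Maximizing over $j$ gives $P(\tau^P(\mu,s)\le N)=P_0+P_1+o(r)$, where
$$P_0=P(R_n+S'_D+\mu D\ge y),\qquad P_1=P(y-J\le R_n+S'_D+\mu D<y).$$

*Step 2: the term $P_0$.* Condition on $R_n$ and use (K2) and Lemma A.5. This gives
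$$P_0=P(R_n+T\ge y)+\frac\kappa6E\big[Dp_D''(y-\sqrt n|Z|)\big]+\mathcal R.\tag{A.10}$$

*Step 3: the term $P_1$.* Let $V=S'_{D-K}-S'_K$, $U=S'_D-V+\mu D$ and $\bar J=L_1+L_2\ge J$. Then $V$, $R_n$ and $(U,L_1,L_2)$ are independent, and $U=o_P(\sqrt D)$. By Lemma A.2 and (A.2), $\Delta\bar J$ is uniformly integrable and $P(\bar J>\sqrt D)\le C/(\Delta^2D)=o(r)$.

Condition on $(R_n,U,L_1,L_2)$ and apply (K2) to $V$. On $\{\bar J\le\sqrt D\}$, the conditional probability of the event in $P_1$ differs from $\int_0^Jp_{D-2K}(y-R_n-U-v)\,dv$ by at most
$$C(\omega+\bar J/\sqrt D)\,\bar p_D(y-R_n-U).$$
By Lemma A.5 a), this bound has expectation $\mathcal R$. Next replace the integrand by $p_D(y-R_n)$. Since $|p_{D-2K}-p_D|\le C(K/D)\bar p_D$, Lemma A.5 bounds the expected error by
$$CN^{-1/2}E\Big[\bar J\Big(\frac KD+\min\Big\{1,\frac{|U|+\bar J}{\sqrt D}\Big\}\Big)\Big]=o(r).$$
Thus $P_1=E[Jp_D(y-R_n)]+\mathcal R$.

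The variable $L_2$ is independent of $R_n$. We claim that the covariance of $(L_1-R_n)^+$ and $p_D(y-R_n)$ is $o(r)$. If $n/N\to0$, its modulus is at most
$$EL_1\cdot E|p_D(y-R_n)-Ep_D(y-R_n)|=o(r).$$
If $n\asymp N$, then (A.1) and Lemma A.2 b) give
$$E(L_1-R_n)^+=\int_0^\infty P(R_n\le z)P(L_1>z)\,dz\le\frac{C\log(1/r)}{\Delta^2\sqrt n},\tag{A.11}$$
on splitting the integral at $1/\Delta$ and $\sqrt n$. As $p_D\le D^{-1/2}$, the covariance is then $O(r\log(1/r)(\Delta^2D)^{-1/2})=o(r)$. This proves the claim, and Lemma A.5 c) yields $P_1=f(y)EJ+\mathcal R$.

By Lemma A.2 b) and c), replacing $L_1,L_2$ in $EJ$ by $L(\Delta),L(\delta)$ costs $o(1/\Delta)$. So does replacing $R_n$ by $M_n$. For $n\to\infty$ this follows from the integral formula in (A.11) and (K1); for bounded $n$ it follows from $|M_n^\mu-M_n|\le|\mu|n$. Hence $EJ=h+\rho_n+o(1/\Delta)$.

*Step 4: conclusion.* Together with (A.10) and Lemma A.4 we obtain
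$$P_0+P_1=H_N^P(\mu,y)+2\int_0^\infty\Big[h+\frac\kappa6\Big(z^2+\frac{(y-\sqrt nz)^2}D-2\Big)\Big]\varphi(z)p_D(y-\sqrt nz)\,dz+\mathcal R.$$
The substitution $z=x\sqrt{n/N}+u\sqrt{D/N}$ turns the middle term into
$$2p_N(y)\int_{-w}^\infty\Big[h+\frac\kappa6(x^2+u^2-2)\Big]\varphi(u)\,du=\sqrt{a/N}\;\Gamma_N^P(y).$$
This proves the claim for $\tau^P$.

For $\tau^Q$, Step 1 leads to the event $\{S_N^\mu+L_2\ge y\}$. Steps 2 and 3 apply with $R_n=L_1=0$, with $(n,D)$ replaced by $(0,N)$, and with $f=p_N$. They give $H_N^Q+\Gamma_N^Q+\mathcal R$. $\square$

The remaining proofs are written for $\tau^P$. They apply to $\tau^Q$ on replacing $(n,D)$ by $(0,N)$ in $H_N$ and $f$.

**Proof of Theorem 2.1.** Given the training sample, $\tau^P$ has the law of $\tau^P(\mu,s)$ with $\mu=-m^{-1}\sum_{i\le m}\varepsilon_i$ and $s=\hat\sigma_m$. Let
$$\mathcal G=\{|\mu|\sqrt a\le\eta,\ |s-1|\le m^{-1/8}\}.$$
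By (K3), (A2) and $m/a\ge\lambda^2/C$,
$$P(\mathcal G^c)\le\frac{C}{m(\eta\lambda)^4}+Ce^{-\eta^2\lambda^2/C}+Cm^{-3/4}=o(r).$$
For $N\in\mathcal N$ put $u=(s-1)G(N)$. Proposition A.6 gives
$$P(\tau^P\le N)=E\big[H^P_N(\mu,y(N)+u)+\Gamma^P_N(y(N)+u);\,\mathcal G\big]+\mathcal R.$$
By (A.2), (A.6) and Lemma A.5, uniformly in $y$ and $|\mu|\sqrt a\le\eta$,
$$\partial_yH^P_N=-f+o(a^{-1/2}),\quad\partial_y^2H_N^P=O(1/D)=o(a^{-1/2}),\quad\partial_y\Gamma^P_N=O(r/\sqrt D)=o(a^{-1/2}).\tag{A.12}$$
Since $G(N)\le C\sqrt m$, (A2) gives $Eu^2=O(1)$ and $E[u;\mathcal G]=o(1)$. So deleting $u$ costs $o(r)$, and we may then drop the restriction to $\mathcal G$.

The laws of $W^\mu$ and $W^{\mu'}$ on $[0,N]$ are within $|\mu-\mu'|\sqrt N$ in total variation, by the Cameron–Martin formula. Hence $H^P_N$ is $\sqrt N$-Lipschitz in $\mu$. By (K2), the distribution functions of $\mu$ and $Z/\sqrt m$ are within $O(1/m)$ in $L^1$. Replacing $\mu$ by $Z/\sqrt m$ therefore costs $O(\sqrt N/m)=o(r)$. This proves the expansion on $\mathcal N$.

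If $n<N\le a-\eta(a-n)$, Lemma A.1 c) gives $F^P(N)\le Ce^{-y(N)^2/(8N)}=o(r)$. If $N\ge a+\eta(a-n)$, it gives $1-F^P(N)\le1-F^Q(N)=o(r)$. In both ranges $\Gamma^P_N(y(N))=o(r)$. Both ranges meet $\mathcal N$, since $\eta(a-n)\to\infty$. Monotonicity of $P(\tau^P\le N)$ now extends the expansion to all $N>n$. Finally, $P(\tau^P\le n)=o(r)$ by (A.9). $\square$

**Proof of Theorem 2.2.** The drift $\Delta(k-n)^+$ is nondecreasing. Under (A.8) we therefore have $\max_{i\le k}(Q(i)-Q(k))\le G(k)/10$ for $k\le2a$. So the one-sided and two-sided rules agree up to time $2a$ with probability $1-o(r)$. The case $\Delta<0$ follows by changing signs. $\square$

**Proof of Theorem 2.3.** Let $N\in\mathcal N$. On the event in (A5), both (A.9) with $s=\hat\sigma_m$ and the argument for Theorem 2.2 apply. Let $\tau_\pm$ be the stopping times built from the Gaussian walk $W_m(k)$, with $\mu=Z_m/\sqrt m$ and $s=1\pm5\pi_m/\lambda$. They also satisfy (A.9) with probability $1-o(r)$.

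For $N-D/4\le k\le N$ we have $G(k)\ge G(a)/2$. On the event in (A5), the actual and Gaussian detectors then differ by at most $4\pi_mG(k)/\lambda$, and $|\hat\sigma_m-1|\le\pi_m/\lambda$. Hence
$$P(\tau_+\le N)-\pi_m-o(r)\le P(\tau^P\le N)\le P(\tau_-\le N)+\pi_m.$$
Apply Proposition A.6 given $Z_m$, on the event $|\mu|\sqrt a\le\eta$. The argument $y$ differs from $y(N)$ by $O(\pi_m\sqrt a)$, which costs $O(\pi_m)$ by (A.12). Monotonicity covers $N\notin\mathcal N$ as before. $\square$

**Proof of Corollary 2.4.** (a) Formula (A.6) with $\mu=0$ holds for real $n<N$. By scaling, and by continuity at $v=1$,
$$\Psi_v(z)=\Phi(z)+\frac1{2\pi}\int_0^v\frac{e^{-z^2/(2(1-u))}}{\sqrt{u(1-u)}}\,du.\tag{A.13}$$
The law of $W(t)+tZ/\sqrt m$, $t\le N$, has density
$$(1+N/m)^{-1/2}e^{W(N)^2/(2(m+N))}\ge1-\frac N{2m}$$
with respect to Wiener measure. For $N\in\mathcal N$ this gives $F^P(N)=\Psi_v(-x)+O(a/m)$, where $v=n/N$ and $x=y(N)/\sqrt N$.

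Put $z=(N-a)/b$. On $\mathcal N$ we have $|z|r\le2\eta$, $N/a-1=O(|z|r)$ and $|G''|\le C\Delta/a$. Therefore
$$x=-z\big(1+O(|z|r)\big),\qquad v=d\big(1+O(|z|r)\big),\qquad1-v\sim1-d.\tag{A.14}$$
Since $\psi_v\le2\varphi$, we get $\Psi_v(-x)=\Psi_v(z)+O(r)$. By (A.13),
$$|\Psi_v(z)-\Psi_d(z)|\le Cr\frac{|z|}{\sqrt{1-d}}e^{-z^2/(4(1-d))}\le Cr.$$
Theorems 2.1 and 2.3 give the claim at these points $z$. Their spacing is $1/b=O(r)$, and $\Psi_d$ is within $o(r)$ of 0 or 1 at the extreme ones. Monotonicity gives the claim for all real $z$.

(b) Here $b\asymp\sqrt a\asymp1/r$ and $h=O(1)$. Unless $N-1,N\in\mathcal N$, both terms in the claim are $o(1)$. So let $N-1,N\in\mathcal N$, $t\in[N-1,N]$ and $D=t-n$. For $|\mu|\sqrt a\le\eta$,
$$\frac d{dt}H^P_t(\mu,y(t))=(\mu-y'(t))\,Ep_D\big(y(t)-\mu D-\overline W{}_n^\mu\big)+O(1/D)=\delta f(y(t))+o(r),$$
by Lemma A.5, whose proof does not need $D$ to be an integer. By (A.14), the values of $x$ and $w$ at $t$ satisfy
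$$x=-z(1+o(1))+o(1),\qquad w=-z\sqrt{d/(1-d)}\,(1+o(1))+o(1).$$
Since $P(|Z|\sqrt{a/m}>\eta)=o(r)$, it follows that $b(F^P(N)-F^P(N-1))=\psi_d(z)+o(1)$. The same relations show that the corrections at $N$ and $N-1$ differ by $o(r)$. Subtracting the two expansions finishes the proof. $\square$

**Proof of Remark 2.1 a) and c).** In a), take $Z_m$ independent of everything else. Uniformly in $k\le2a$, the first expression in (A5) is
$$o_P(\sqrt a)+O_P(a^{1/\nu}+a/\sqrt m)=o_P(\sqrt a).$$
Moreover $|\xi(k)|\le|W_m(k)|+O_P(1)\sqrt k$, so Lemmas A.1 b) and A.2 a) give the second condition.

In c), $\sum_{i\le k}(\varepsilon_i-\zeta_i)=\tilde\zeta_0-\tilde\zeta_k$, where $\tilde\zeta_k=\sum_{j\ge0}(\sum_{l>j}c_l)\zeta_{k-j}$ has exponential tails. By Komlós et al. (1976), the first $2m$ partial sums of the $\zeta_i$ stay within $C\log m$ of a Wiener process $B$ with probability $1-O(1/m)$. The same then holds for the $\varepsilon_i$. Take $W_m=B(m+\cdot)-B(m)$ and $Z_m=-B(m)/\sqrt m$. The second condition in (A5) follows from Lemma A.2 a), the Gaussian tail of $Z_m$ and $\log m=o(G(1))$. $\square$

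**Lemma A.7.** *Under (A3) and (A4), $\tilde b/b=1+O(r+a/m)$ and $(a-\tilde a)/b=\varsigma+O(r)$, where $\varsigma\sim(1-\gamma)c\,(a/m)^{1/2+\gamma}$. If $n\ge1$, then*
$$1-d=A_md^{1-\gamma},\qquad A_m=c\,\Delta^{-1}m^{1/2-\gamma}n^{\gamma-1}(1+a/m)^{1-\gamma}.$$

**Proof.** The function $\Xi(t)=k^*/t+G_0(t)/(\Delta t)$ satisfies $\Xi(\tilde a)=1$, $\Xi(a)=1+O(1/a+a/m)$ and $t\,\Xi'(t)/\Xi(t)\le-1/2$. So $\tilde a/a=1+O(1/a+a/m)$, which gives the claim on $\tilde b$. By the mean value theorem,
$$\delta(a-\tilde a)(1+o(1))=y(\tilde a)=G(\tilde a)-G_0(\tilde a)-\Delta.$$
Divide by $\delta b=\sqrt a$, and use $G(\tilde a)-G_0(\tilde a)\sim(1-\gamma)G(a)a/m$. The last formula of the lemma restates $y(a)=0$. $\square$

**Proof of Theorem 3.1.** By Corollary 2.4(a) and Lemma A.7, uniformly in $z$,
$$P\big((\tau^P-\tilde a)/\tilde b\le z\big)=\Psi_d(z-\varsigma)+O(r+a/m).\tag{A.15}$$
By (A.13),
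$$\sup_z|\Psi_v(z)-\Psi_{v'}(z)|=\pi^{-1}\big|\arcsin\sqrt v-\arcsin\sqrt{v'}\big|,$$
and the supremum is attained at $z=0$. If $n\ge1$, then $A_m\asymp m^{(1-\gamma)(\beta_0-\beta)}$. Hence $d_\infty=0$, $d_\infty\in(0,1)$ or $d_\infty=1$ according as $\beta<\beta_0$, $\beta=\beta_0$ or $\beta>\beta_0$.

Let $\beta\le\beta_0$. Then $a\asymp G(a)$, so $a\asymp m^{\beta_0}$, $r\asymp m^{-\beta_0/2}$ and $\varsigma+a/m=O(r)$. For $0<\beta<\beta_0$ the distance is
$$\pi^{-1}\arcsin\sqrt d+O(r)\asymp m^{(\beta-\beta_0)/2}.$$
For $\beta=0$ it is $O(r)$, since $\sqrt d=O(r)$. For $\beta=\beta_0$ it is also $O(r)$, since $A_m$, and hence $d$, is within $O(1/n+a/m)$ of its limit. In these two cases $\tau^P$ puts mass at least $1/2$ on $O(b)$ integers, so it has an atom of mass at least $r/C$. As the limit law is continuous, this gives the matching lower bound.

Let $\beta>\beta_0$. Then
$$a\asymp m^\beta,\qquad 1-d\sim A_m,\qquad \varsigma\asymp m^{-(1-\beta)(1/2+\gamma)}.$$
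Since $1-d=\lambda r$, the remainder in (A.15) is $o(\sqrt{1-d}+\varsigma)$. The distance is thus $O(\sqrt{1-d}+\varsigma)$. Conversely, $\psi_d\ge\varphi$ on $(-\infty,0]$, so
$$\Psi_1(0)-\Psi_d(-\varsigma)\ge\pi^{-1}\arcsin\sqrt{1-d}+\varsigma\varphi(\varsigma).$$
This is the matching lower bound. $\square$

## References

Aue, A., Dienes, C., Fremdt, S. and Steinebach, J. (2015). Reaction times of monitoring schemes for ARMA time series. *Bernoulli* 21, 1238–1259.

Aue, A. and Horváth, L. (2004). Delay time in sequential detection of change. *Statist. Probab. Lett.* 67, 221–231.

Azzalini, A. (1985). A class of distributions which includes the normal ones. *Scand. J. Statist.* 12, 171–178.

Boniece, B. C., Horváth, L. and Trapani, L. (2025). Sequential monitoring for distributional changepoints using degenerate U-statistics. arXiv:2510.22368.

Chu, C.-S. J., Stinchcombe, M. and White, H. (1996). Monitoring structural change. *Econometrica* 64, 1045–1065.

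Fremdt, S. (2014). Asymptotic distribution of the delay time in Page's sequential procedure. *J. Statist. Plann. Inference* 145, 74–92.

Fremdt, S. (2015). Page's sequential procedure for change-point detection in time series regression. *Statistics* 49, 128–155.

Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* 16, 643–660.

Horváth, L., Hušková, M., Kokoszka, P. and Steinebach, J. (2004). Monitoring changes in linear models. *J. Statist. Plann. Inference* 126, 225–251.

Keener, R. (2013). Improving Brownian approximations for boundary crossing problems. *Bernoulli* 19, 137–153.

Kirch, C. and Stoehr, C. (2022). Asymptotic delay times of sequential tests based on U-statistics for early and late change points. *J. Statist. Plann. Inference* 221, 114–135. arXiv:2003.08847.

Komlós, J., Major, P. and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* 34, 33–58.

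Nagaev, S. V. (1970a). On the speed of convergence in a boundary problem. I, II. *Theory Probab. Appl.* 15, 163–186, 403–429.

Nagaev, S. V. (1970b). Asymptotic expansions for the distribution function of the maximum of the sums of independent identically distributed random variables. *Siberian Math. J.* 11, 288–309.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika* 41, 100–115.

Petrov, V. V. (1995). *Limit Theorems of Probability Theory.* Oxford University Press.

Sakhanenko, A. I. (1974). On the speed of convergence in a boundary problem. *Teor. Veroyatnost. i Primenen.* 19, 416–421.

Siegmund, D. (1979). Corrected diffusion approximations in certain random walk problems. *Adv. in Appl. Probab.* 11, 701–719.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* 82, 323–339.

Woodroofe, M. and Keener, R. (1987). Asymptotic expansions in boundary crossing problems. *Ann. Probab.* 15, 102–114.
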